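\documentclass[11pt]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Solving Min-Max Problems in Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how many rounds of parallel comparisons a randomized algorithm needs for a min-max problem on $n$ comparables, when only comparisons are counted. With $n$ comparisons per round, the median is known to take a constant number of rounds. We show that the hardest min-max problems take $\log\log n\pm O(1)$, and that for a fixed number $k$ of rounds they take $\Theta(n^{1+1/(2^k-1)})$ comparisons. The lower bounds allow errors and hold already for a weighted median with known weights. Another, non-explicit, min-max function needs $(1-o(1))\log\log n$ rounds of $n$ comparisons even on uniformly random orders. We also obtain asymptotically tight bounds for simple recursive games, maximum payoff games and widest path interdiction.
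\end{abstract}

\section{Min-Max Problems in Rounds}

A \emph{min-max function} is a function $f(x_1,\ldots,x_n)$ of $n$ \emph{comparables} from a totally ordered set that is computed by a circuit of min and max gates. Fixing the discrete structure in a \emph{min-max problem} of Andersson \cite{And} leaves such a function, and the task is to output the index of a comparable equal to $f(x)$. Every order statistic is a min-max function. So is the \emph{weighted median} for fixed positive integer weights: the least $x_i$ such that the comparables not exceeding $x_i$ carry at least half of the total weight.

Every min-max function can be evaluated with $O(n)$ comparisons \cite{And}, so in this sense none is harder than the median. We ask whether this remains true when comparisons are made in parallel. In Valiant's model \cite{Val}, an algorithm names up to $p$ comparisons in each \emph{round} and then receives their outcomes. It knows $f$, and all other computation is free. Our algorithms are randomized and, unless stated otherwise, must succeed with probability at least $2/3$ on every input. Logarithms are binary.

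For $p=n$, the median takes $O(1)$ rounds \cite{Meg,Rei}. The general case is different.

\begin{theorem}\label{thm:upper}
If $p\geq 32\,n^{1+1/(2^k-1)}$, then every min-max function of $n$ comparables can be evaluated in $k$ rounds of $p$ comparisons, with probability at least $3/4$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. If $n\leq p\leq c\,n^{1+1/(2^k-1)}$, then there are $n$ weights, of sum at most $n^{2k+2}$, such that every randomized algorithm with $k$ rounds of $p$ comparisons finds the weighted median with probability less than $1/4$ on some input.
\end{theorem}

\begin{corollary}\label{cor:rounds}
For $n\leq p\leq n^2$, the hardest min-max function of $n$ comparables takes
$$\log\frac{\log n}{\log(2p/n)}\pm O(1)$$
rounds. For $p=n$ and $T\geq n$, the hardest weighted median of total weight at most $T$ takes $\Theta(\min\{\log T/\log n,\ \log\log n\})$ rounds.
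\end{corollary}

The inputs behind Theorem \ref{thm:lower} are far from uniformly ordered. With a more complicated function, a uniform order is hard as well.

\begin{theorem}\label{thm:random}
There is a constant $C$ such that, for all large $n$, some min-max function of $n$ comparables has the following property. On a uniformly random order, every algorithm with at most $\log\log n-\log\log\log n-C$ rounds of $n$ comparisons succeeds with probability less than $1/4$.
\end{theorem}

The algorithms, in Section \ref{sec:alg}, combine known ideas: the interval narrowing of Gabow and Tarjan \cite{GT} and Andersson \cite{And}, random pivots as in \cite{CKTZZ,FR}, and Valiant's schedule for the maximum. Our main contribution is the lower bounds of Section \ref{sec:lower}.

For \emph{deterministic} algorithms, the bounds $\log\log n$ and $n^{1+1/(2^k-1)}$ hold already for the maximum \cite{HH,Val}, and selection takes $\Theta(\log\log n)$ rounds when $p=n$ \cite{AKSS,AP}. Sampling defeats these lower bounds for every order statistic; see \cite{BB,BMW} for the small numbers of rounds that then suffice. A randomized $\Omega(\log\log n)$ bound is known for merging \cite{GK}, where a whole order must be output. We know of no earlier superconstant randomized bound for a min-max function with $p=n$.

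Section \ref{sec:games} transfers the bounds to the three games studied in \cite{And}.

\section{Algorithms}\label{sec:alg}

We break ties by index and assume that the comparables are distinct. Write $[x\geq\theta]$ for the 0-1 vector marking the comparables that are at least $\theta$. Thresholding commutes with min and max, so
\begin{equation}\label{eq:zo}
f(x)\geq\theta\iff f([x\geq\theta])=1,
\end{equation}
and likewise with strict inequalities. Conversely, every non-constant monotone Boolean function extends to a min-max function through its disjunctive normal form.

The algorithm maintains a set of \emph{candidates} that are consecutive in the unknown order and include the answer. Every other comparable is known to lie below them or above them. Initially all comparables are candidates. One round is as follows:
\begin{enumerate}
\item Let $m$ be the number of candidates, and let $s:=\min\{m,\lfloor p/m\rfloor\}$.
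\item Choose $s$ distinct random candidates as pivots, and compare each with all other candidates.
\item Use (\ref{eq:zo}) to locate $f(x)$ among the pivots.
\item If it is a pivot, return it. Else keep only the candidates in its gap.
\end{enumerate}

Let $m_i$ be the number of candidates after $i$ rounds, or $0$ if the algorithm has returned. The run of non-pivots starting at the answer, in either direction, has expected length at most
$\sum_{t\geq1}\binom{m-t}{s}/\binom{m}{s}=(m-s)/(s+1)$.
Hence $\E[m_{i+1}\mid m_i]\leq 2m_i^2/p$. By Markov's inequality, with probability at least $1-\sum_{i\geq0}2^{-i-3}=3/4$, we have $m_{i+1}\leq 2^{i+4}m_i^2/p$ for all $i$. The numbers $a_i=2^{i+5}m_i/p$ then satisfy $a_{i+1}\leq a_i^2$, so
\begin{equation}\label{eq:mk}
m_k\leq 2^{-k}m_0\,(32m_0/p)^{2^k-1}.
\end{equation}
Under the hypothesis of Theorem \ref{thm:upper} this is less than $1$, which proves the theorem.

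For any $p\geq n$ there is at least one pivot, so $\E[m_{i+1}\mid m_i]\leq 3m_i/4$, as in quickselect. After $24$ rounds, at most $n/64$ candidates remain with probability at least $11/12$. By (\ref{eq:mk}), a further $k$ rounds then suffice if $(2p/n)^{2^k-1}\geq n$. This is the first upper bound of Corollary \ref{cor:rounds}.

For a weighted median we can instead sample by weight. Picture the candidates, in sorted order, as consecutive segments of $(0,v]$ whose lengths are their weights. The answer covers a known point $\tau$. Draw $s=\lfloor\sqrt n\rfloor$ independent candidates with probabilities proportional to their weights, which amounts to drawing uniform points, and sort them in one round. Take as pivots the samples of ranks $\lfloor s\tau/v\rfloor\pm\lceil s^{3/4}\rceil$, omitting a rank that is out of range. Compare them with all candidates in two more rounds.

By Chebyshev's inequality, with probability $1-o(1)$ the two sample points (or the ends of $(0,v]$, for omitted ranks) enclose $\tau$ in an interval of length $O(vs^{-1/4})$. Then either a pivot is the answer, or the remaining candidates have weight $O(vn^{-1/8})$. The expected number of rounds is therefore $O(\log T/\log n)$, which gives the second upper bound.

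\section{Lower Bounds}\label{sec:lower}

We hide the answer in a chain of intervals $I_0\supset I_1\supset\cdots\supset I_k$. The comparables are divided into classes, and those of class $j$ that lie in $I_j$ encode the choice of $I_{j+1}$. The encoding cannot be read from a small fraction of them, and there are too few comparisons to read it for every possible $I_j$ in advance. Each round therefore advances only one step along the chain.

All inputs are drawn from a fixed distribution, so we may assume that the algorithm is deterministic.

\subsection{Nested Windows}\label{sec:windows}

Fix integers $k\geq1$, $\delta\geq0$ and $\gamma\geq16$. For $0\leq i\leq j\leq k$, define recursively
$$\lambda_{j,i}=\sum_{h=0}^{i-1}(\ell_h+\delta+2\gamma j^2),\qquad \ell_j=\lambda_{j,j}.$$
Then $\ell_0=0$ and $\ell_i\leq\lambda_{j,i}\leq\ell_j$. Moreover,
\begin{equation}\label{eq:ell}
\ell_{j+1}=2\ell_j+\delta+2\gamma(3j^2+3j+1),\qquad
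\ell_k\leq(2^k-1)(\delta+52\gamma),
\end{equation}
where the inequality uses $\sum_{j\geq0}2^{-j}(3j^2+3j+1)=26$. A \emph{cell of depth $\lambda$} is a dyadic subinterval of $[0,1)$ of length $2^{-\lambda}$. A \emph{$j$-window} is a cell of depth $\ell_j$.

\subsubsection*{The input.}
For $0\leq j\leq k$, \emph{class} $j$ consists of one or more \emph{groups} of $n_j$ elements each. We require
\begin{equation}\label{eq:req}
p\leq 2^{\delta+j}n_j,\qquad m_j:=n_j2^{-\ell_j}\geq16.
\end{equation}
Each element of class $j$ receives a $j$-window, a \emph{side} (left or right), and an independent uniform \emph{offset} in $(0,1)$. Its value is a point of its window, determined by its class and these three data. The groups are independent, and we allow two ways of generating them.
\begin{itemize}
\item \emph{Free:} all windows and sides are independent and uniform.
\item \emph{Balanced:} the windows are uniform, subject to each receiving exactly $m_j$ elements of the group. Independently for each window, these $m_j$ elements get their sides from a fixed permutation-invariant distribution.
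\end{itemize}
There may be further comparables, independent of the classes, whose values are announced at the start. Finally, $I_0=[0,1)$, and $I_{j+1}\subset I_j$ is a $(j+1)$-window determined by $I_j$ and by the windows and sides of class $j$.

\subsubsection*{Extra information.}
To \emph{expose} an element is to announce its window, side and offset. Other elements are \emph{hidden}. Initially every element has the cell $[0,1)$. When the algorithm has named the comparisons of round $i+1$, we do the following:
\begin{enumerate}
\item Expose all of class $i$.
\item For each element of each class $j>i$, announce its new cell, namely the cell of depth $\lambda_{j,i+1}$ containing its window.
\item Expose each hidden element that is compared in this round with an element whose value lies in its new cell.
\item If more than half of a group's elements in a new cell are exposed, expose the rest of them.
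\end{enumerate}

This determines all outcomes of the round. Indeed, if one of two compared elements stays hidden, the value of the other is outside its cell. If both stay hidden, their cells are disjoint, since dyadic intervals that meet are nested.

Step 3 can be executed using announced information only. First expose each element whose cell contains the cell of a partner that was hidden at the start of the step. Then expose each element whose cell contains the value of an exposed partner. This covers all cases, because a hidden partner with a larger, enclosing cell is exposed in the first pass.

\emph{Stage} $i$ is the information announced by the end of round $i$. By the preceding paragraph, conditioning on a stage just means conditioning on the input agreeing with the announced data. In particular, the groups remain independent, and the windows of the hidden elements are uniform among the assignments still possible.

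Stage $i$ determines $I_i$. For $i<k$, let $\pi_i$ be the largest conditional probability of any one value of $I_{i+1}$, and call stage $i$ \emph{bad} if
$$\pi_i>2^{\gamma+i}\,2^{\ell_i-\ell_{i+1}}.$$
Let $X_{j,i}$ be the number of exposed elements of class $j$ in $I_i$ at stage $i$, and write $X_j=X_{j,j}$.

\begin{lemma}\label{lem:main}
Let $\varepsilon=\sum_{j<k}\Pr[\text{stage $j$ is bad and }X_j\leq m_j/8]$. With probability at least $1-\varepsilon-1/127$, no stage is bad and $X_k\leq m_k/8$.
\end{lemma}

\begin{proof}
Fix $i<j$, condition on stage $i$, and put
$\Delta=\lambda_{j,i+1}-\lambda_{j,i}=\ell_i+\delta+2\gamma j^2$.
Let $a$ be a hidden element of class $j$. In a free group, each possible new cell of $a$ has probability $2^{-\Delta}$. A balanced group has $S\geq16$ elements in the old cell of $a$, at least $S/2$ of them hidden by Step 4, and $S2^{-\Delta}$ places in each new cell. In both cases, each new cell has probability at most $2\cdot2^{-\Delta}$. If we also condition on the value of one other element, it has probability at most $4\cdot2^{-\Delta}$, since $S/(S/2-1)\leq4$.

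Suppose that $a$ is compared with $b$ in round $i+1$. We claim that
$$\Pr[\text{the new cell of $a$ contains $x_b$ and lies in $I_{i+1}$}]\leq4\pi_i2^{-\Delta}.$$
If $b$ is not in class $i$, then $I_{i+1}$ is independent of $(x_a,x_b)$, and the claim follows from the second bound. If $b$ is in class $i$, its window is known. Condition on its offset, which does not affect $I_{i+1}$. Now $x_b$ has at most two possible values, and each lies in both $I_{i+1}$ and the new cell of $a$ with probability at most $2\pi_i2^{-\Delta}$. This proves the claim.

An element exposed earlier lies in $I_{i+1}$ with probability at most $\pi_i$. Every new cell is contained in $I_{i+1}$ or disjoint from it, so Step 4 at most doubles the count. There are at most $2p$ ordered pairs $(a,b)$, and thus
$$\E[X_{j,i+1}\mid\text{stage }i]\leq2\pi_i\,(X_{j,i}+8p2^{-\Delta}).$$

Write $\E[Y;F]$ for the expectation of $Y$ times the indicator of $F$, and let
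$$y_i=\frac{2^{\ell_i}}{n_j}\,\E[X_{j,i};\ \text{no stage before $i$ is bad}].$$
Then $y_0=0$, and (\ref{eq:req}) gives $y_{i+1}\leq2^{\gamma+j}(y_i+2^{3+j-2\gamma j^2})$ for $i<j$. Hence, for $j\geq1$,
$$y_j\leq2\cdot2^{j(\gamma+j)}\,2^{3+j-2\gamma j^2}\leq2^{(6-\gamma)j^2}\leq2^{-10j}.$$
By Markov's inequality, the probability that $X_j>m_j/8$ while no earlier stage is bad is at most $2^{-7j}$. These bounds sum to at most $1/127$, and $X_0=0$. If none of these events occurs and the conclusion fails, the first bad stage $j$ has $X_j\leq m_j/8$. This has probability at most $\varepsilon$.\qed
\end{proof}

\subsection{Weighted Medians}\label{sec:wm}

We now prove Theorem \ref{thm:lower}. Let $\gamma$ be a constant to be chosen below, and let $c=2^{-52\gamma-13}$. Let $N$ be the power of two with $n/8<N\leq n/4$, let $n_j=N2^{-j}$, and let $\delta$ be the least even integer with $2^\delta\geq8p/n$. The hypothesis on $p$ and (\ref{eq:ell}) give
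$$\ell_k+k+7\leq(2^k-1)(\delta+52\gamma+8)\leq\log n.$$
Thus $2^{\ell_k}\leq n_k/16$, and (\ref{eq:req}) holds. All $\ell_j$ are even, so for $j<k$ the number $b_j=2^{(\ell_{j+1}-\ell_j)/2}$ is a power of two. It satisfies $b_j\leq\sqrt{m_j}$.

All groups are balanced. Class $k$ has one group, with independent fair sides. Each class $j<k$ has two groups. In each window, the sides of each of these groups are fair coins, conditioned on the number of left sides being $m_j/2-D$ for some $D\in\{0,\ldots,b_j-1\}$. Let $D'$ and $D''$ be these numbers $D$ for the first and second group in $I_j$. Number the $b_j^2$ subwindows of $I_j$ from the left, starting at $0$, and let $I_{j+1}$ be number $D'+b_jD''$.

An element of class $j$ with offset $u$ is placed at distance $(j+u)2^{-\ell_k}/(2k+2)$ from the end of its window indicated by its side. So within a $j$-window, all elements of later classes lie between the left and the right elements of class $j$. Let $a^*$ be the least element of class $k$ in $I_k$.

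\begin{lemma}\label{lem:weights}
There are fixed weights, of sum at most $n^{2k+2}$, and fixed values for the unused comparables, such that $a^*$ is always the weighted median.
\end{lemma}

\begin{proof}
Let $\omega_j$ denote the total weight of the classes $j,\ldots,k$ in one $j$-window. Give the elements of class $k$ weight $1$, so that $\omega_k=m_k$. For $j<k$, give the elements of the first and second group the weights $\omega_{j+1}$ and $b_j\omega_{j+1}$. Then
$$\omega_j=\bigl(m_j(1+b_j)+b_j^2\bigr)\,\omega_{j+1}\leq n^2\omega_{j+1}.$$
Let $\tau_j$ be the weight of the elements of classes $j,\ldots,k$ that lie in $I_j$ and below $a^*$. Then $\tau_k=0$ and
\begin{align*}
\tau_j&=\Bigl(\frac{m_j}2-D'\Bigr)\omega_{j+1}+\Bigl(\frac{m_j}2-D''\Bigr)b_j\omega_{j+1}+(D'+b_jD'')\,\omega_{j+1}+\tau_{j+1}\\
&=\frac{m_j}2(1+b_j)\,\omega_{j+1}+\tau_{j+1}.
\end{align*}
So $\tau_0$ does not depend on the input, and $2\tau_j\leq\omega_j-2$ by induction.

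The classes have fewer than $4N\leq n$ elements, leaving $s\geq1$ unused comparables. Place $s-1$ of them, with weight $1$, above $[0,1)$. Place the last one below $[0,1)$, with weight $\omega_0+s-2\tau_0-2\geq1$. The weights below and above $a^*$ are now equal, and the total is at most $2(\omega_0+n)\leq n^{2k+2}$.\qed
\end{proof}

\begin{lemma}\label{lem:count}
There is an absolute constant $\beta>0$ such that, for $j<k$,
$$\E[\pi_j;\ X_j\leq m_j/8]\leq\beta^{-2}\,2^{\ell_j-\ell_{j+1}}.$$
\end{lemma}

\begin{proof}
By Stirling's formula, there is a $\beta>0$ such that $2^{-m}\binom{m}{m/2-D}\geq\beta/\sqrt m$ for all even $m\geq16$ and $0\leq D\leq\sqrt m$. Let $Q$ be the input distribution modified so that the sides of class $j$ in $I_j$ are independent fair coins. The true distribution is $Q$ conditioned on the event $F$ that both numbers of left sides are admissible, and $Q(F)\geq\beta^2b_j^2/m_j$.

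Let $K$ be a value of stage $j$ with $X_j\leq m_j/8$. Given $K$, each of the two groups has at least $7m_j/8$ hidden sides in $I_j$, which are fair coins under $Q$. Its number of left sides therefore takes any given value with probability at most $1/\sqrt{m_j}$. A value $J$ of $I_{j+1}$ prescribes both numbers. Summing over these $K$,
$$\E[\pi_j;\ X_j\leq m_j/8]=\sum_K\max_J\Pr[K,\ I_{j+1}=J]\leq\sum_K\frac{Q(K)}{m_j\,Q(F)}\leq\frac1{\beta^2b_j^2}.$$
\qed
\end{proof}

By Markov's inequality, the quantity $\varepsilon$ in Lemma \ref{lem:main} is at most $\sum_j\beta^{-2}2^{-\gamma-j}$. Choose $\gamma\geq16$ so that this is at most $1/100$.

Finally, condition on everything except the sides and offsets of the $m_k$ elements of class $k$ in $I_k$. List these elements in order of exposure, followed by the algorithm's output if it is one of them and still hidden, and then by the rest. Each is chosen before its value is seen. Their values thus form an independent, identically distributed sequence, and the position of $a^*$ in the list is uniform. If $X_k\leq m_k/8$ and the output is $a^*$, this position is at most $m_k/8+1$. The success probability is therefore at most
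$$\frac1{100}+\frac1{127}+\frac18+\frac1{16}<\frac14.$$
This proves Theorem \ref{thm:lower}.

The lower bounds of Corollary \ref{cor:rounds} follow by taking the largest $k$ with $(2^k-1)\log(p/(cn))\leq\log n$ and, for the second bound, also $n^{2k+2}\leq T$. If there is no such $k\geq1$, the claimed bound is trivial.

\subsection{Random Orders}\label{sec:random}

For Theorem \ref{thm:random}, the values are independent and uniform in $[0,1)$. The groups are thus free. The side of an element specifies a half of its window, and the offset specifies its position in that half. Class $j$ no longer leaves the interior of a window empty, so we replace counting by random formulas like those of Talagrand \cite{Tal}. We tune them to be nearly constant over a small zone at the centre of the window.

Let $n$ be large, and put
$$L=\lceil\log n\rceil,\quad n_j=N=\lfloor n/L^3\rfloor,\quad\delta=\lceil\log(n/N)\rceil,\quad\gamma=\lceil7\log L\rceil+3.$$
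Let $k$ be maximal with $2^{\ell_k}\leq n^{1/5}$. Then (\ref{eq:req}) holds for $p=n$, and (\ref{eq:ell}) gives $k\geq\log\log n-\log\log\log n-O(1)$. Class $k$ has one group, and class $j<k$ has $r_j=\ell_{j+1}-\ell_j-\gamma+3\leq L$ groups. As $k\leq L$, there are enough comparables. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of every group is within $N^{-1/3}$ of the uniform one, except with probability $e^{-\Omega(N^{1/3})}$.

The \emph{zone} of a $j$-window consists of its $2^{r_j}$ middle subwindows. With $s_j=L^32^{\ell_j}$, the zone has length at most $L^{-4}/s_j$. For each $j<k$, each $j$-window $I$ with midpoint $t\in[1/4,3/4]$, and each group $G$ of class $j$, draw $\lceil(1-t)^{-s_j}\ln2\rceil$ independent uniform tuples from $G^{s_j}$. Define
$$h_{I,G}(x)=\max_{\text{tuples }U}\ \min_{a\in U}x_a.$$
The $r_j$ bits $[h_{I_j,G}(x)\geq t]$, read as a binary number, select $I_{j+1}$ among the subwindows of the zone of $I_j$, numbered from the left. These bits depend only on windows and sides, as required.

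We let the algorithm depend on the tuples in any way, and we bound its success probability averaged over the tuples. Some choice of tuples is then hard for all algorithms. The number of tuples was chosen to give the following fact, which is a direct calculation.
\begin{itemize}
\item[$(*)$] Let $A\subseteq G$ be fixed, with $\bigl||A|/N-(1-t)\bigr|\leq\eta/s_j$ and $n^{-1/10}\leq\eta\leq1$. The expected number of tuples inside $A$ is $\ln2+O(\eta)$, and there is at least one with probability $1/2+O(\eta)$.
\end{itemize}

We define $f$ by its value on a 0-1 vector $z$:
\begin{enumerate}
\item Let $\rho$ be the fraction of zeros in class $k$, and let $I:=[0,1)$.
\item For $j:=0\ldots k-1$
\begin{enumerate}
\item Replace $I$ by the subwindow selected by the bits $h_{I,G}(z)$.
\item If $\rho$ is to the left of $I$, return $1$. If it is to the right, return $0$.
\end{enumerate}
\item Return $1$ if $\rho$ is less than the midpoint of $I$, and $0$ otherwise.
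\end{enumerate}

To see that $f$ is monotone, compare the runs on $z\leq z'$. Passing to $z'$ can only decrease $\rho$ and move the subwindow selected from a given $I$ to the right. So the runs have the same $I$ as long as both continue. At the first step where one stops, a return of $1$ on $z$ forces a $1$ on $z'$, and a return of $0$ on $z'$ forces a $0$ on $z$. Hence $f(z)\leq f(z')$. As $f$ is not constant, it extends to a min-max function.

Apply $(*)$ with $\eta=O(L^{-4})$ to the sets of elements above either end of the zone of $I_j$. It follows that $h_{I_j,G}(x)$ lies in the zone with probability $O(L^{-4})$. So with probability $1-o(1)$, this happens for none of the at most $L^2$ groups, and the empirical distribution function of class $k$ is within $N^{-1/3}$ of uniform.

In that case, for every $\theta$ in the middle half of $I_k$, the run on $[x\geq\theta]$ passes through $I_1,\ldots,I_k$ and reaches Step 3. Its result changes from $1$ to $0$ within this range of $\theta$, at the value of an element of class $k$. By (\ref{eq:zo}), the answer is thus an element of class $k$ in $I_k$.

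The remaining ingredient is proved in the Appendix.

\begin{lemma}\label{lem:tuples}
Let $G$ be a group of class $j<k$, let $t$ be the midpoint of $I_j$, and let $q_G$ be the probability of $h_{I_j,G}(x)\geq t$ given the tuples and stage $j$. Then
$$\E\bigl[\,|q_G-1/2|;\ X_j\leq m_j/8\,\bigr]=O(n^{-1/10}).$$
\end{lemma}

The groups are conditionally independent. So if $|q_G-1/2|\leq1/L$ for all groups of class $j$, then $\pi_j\leq e^22^{-r_j}\leq2^{\gamma+\ell_j-\ell_{j+1}}$, and stage $j$ is not bad. Markov's inequality now gives $\varepsilon=o(1)$ in Lemma \ref{lem:main}, averaged over the tuples.

An algorithm with $k-1$ rounds has fixed its output at stage $k-1$. If that stage is not bad, a given element of class $k$ lies in $I_k$ with conditional probability at most $\pi_{k-1}\leq2^{\gamma+k+\ell_{k-1}-\ell_k}=o(1)$. The success probability is therefore at most $1/127+o(1)$. This proves Theorem \ref{thm:random}.

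\section{Applications to Games}\label{sec:games}

We refer to \cite{And} for the three problems below. In each, the graph is known, and the comparables are the payoffs, arc weights or capacities.

\begin{corollary}
Consider finding the value of a simple recursive game, a maximum payoff game, or a widest path interdiction instance with vertex-wise budgets. With $m$ arcs and $m$ comparisons per round, the worst-case number of rounds is at least $\log\log m-\log\log\log m-O(1)$ and at most $\log\log m+O(1)$.
\end{corollary}

\begin{proof}
All three are min-max problems \cite{And} with at most $m+1$ relevant comparables. One pivot leaves at most $m$ candidates, and Section \ref{sec:alg} gives the upper bound.

For the lower bound, we build a min-max circuit of size $O(n\log n)$ for the value of $a^*$ in Section \ref{sec:wm}, using unary carries as in \cite{BW}. By (\ref{eq:zo}), it suffices to test, by a monotone circuit, whether the ones of a 0-1 input have weight at least $H=\omega_0-\tau_0$. The unused comparables are omitted.

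Since $b_j$ divides $m_j$, each of the distinct weights properly divides the next. Suppose that the two least weights are $1$ and $r$, and let $e=(-H)\bmod r$. Sort the inputs of weight $1$ in decreasing order, and keep the outputs in positions $r-e,2r-e,\ldots$. If $y$ of these inputs are ones, then $\lfloor(y+e)/r\rfloor$ of the kept outputs are ones. Give the kept outputs weight $1$, divide the other weights by $r$, and replace $H$ by $(H+e)/r$. The test is unchanged, and we repeat until one weight remains, when a last sort decides it. Each step passes on at most half of its inputs, rounded up, so $O(n)$ inputs are sorted in total. With the networks of \cite{AKS}, the circuit has $O(n\log n)$ binary gates.

Direct the wires from each gate to its inputs, and start at the output gate. This is a simple recursive game whose terminal payoffs are the comparables. For a maximum payoff game, put each comparable on a loop at its terminal, and give the other arcs weight $0$. For interdiction, put each comparable on an arc from its terminal to the destination, and give the other arcs capacity $2$. Min gates get budget $1$, and all other vertices get budget $0$.

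In each case the value is that of the circuit, by induction over the gates. We choose $n=\Theta(m/\log m)$ and apply Section \ref{sec:wm} with $p=m$, announcing the constant weights at the start.\qed
\end{proof}

\section*{Appendix: Random Tuples}

We use the concentration inequality for self-bounding functions of Boucheron, Lugosi and Massart \cite{BLM} in the following form. Let $Z$ be the measure of a union of independent random subsets of a finite probability space, each of measure at most $\mu$. Then, for $0<u\leq1$,
\begin{equation}\label{eq:blm}
\Pr[\,|Z-\E Z|\geq u\,]\leq2\exp(-u^2/(3\mu)).
\end{equation}
Their hypothesis holds for $Z/\mu$: deleting one set lowers it by at most $1$, and these losses sum to at most $Z/\mu$.

\begin{proof}[of Lemma \ref{lem:tuples}]
Condition on $I=I_j$ and on the windows of the elements of $G$. These are independent of the sides in $G$ and of the tuples of $h_{I,G}$. Let $V$ be the set of elements of $G$ in $I$. Up to an event of probability $e^{-\Omega(N^{1/3})}$, both $|V|$ and the number of elements above $I$ are within $2N^{2/3}$ of their expectations. We assume this, and note that $N^{2/3}=o(m_j)$.

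The sides of $V$ are fair coins. They determine $A=\{a\in G:x_a\geq t\}$, and $h_{I,G}(x)\geq t$ holds exactly when some tuple lies inside $A$.

Let $\sigma$ assign sides to at most $m_j/8$ elements of $V$. The \emph{rest} of a tuple under $\sigma$ is the number of distinct unassigned elements of $V$ in it. Put $R=L^2$. Let $Z^{>}_\sigma$ be the probability, over a uniform completion of $\sigma$, that some tuple of rest greater than $R$ lies inside $A$. Define $Z^{=}_\sigma$ likewise for rest exactly $R$.

Each tuple counted here lies inside $A$ for at most a $2^{-R}$ fraction of the completions. Apply (\ref{eq:blm}) with $\mu=2^{-R}$ and $u=n^{-2}$, and take a union bound over at most $3^n$ assignments. Except with probability $e^{-n}$ over the tuples, every $Z^{>}_\sigma$ and $Z^{=}_\sigma$ is within $n^{-2}$ of its expectation.

Call $\sigma$ \emph{even} if its numbers of left and right sides differ by at most $N^{2/3}$. For even $\sigma$, all but an $e^{-\Omega(N^{1/3})}$ fraction of the completions have $|A|=(1-t)N+O(N^{2/3})$ and put at least $m_j/4$ unassigned elements of $V$ into $A$. Fix such a completion. By $(*)$, the expected number of tuples inside $A$ is $O(1)$, and there is one with probability $1/2+O(n^{-1/10})$.

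A tuple conditioned to lie inside $A$ has $s_j=L^32^{\ell_j}$ independent uniform entries from $A$. Until its rest exceeds $R$, each entry increases the rest with probability at least $(m_j/4-R)/N\geq2^{-\ell_j}/5$. By Chernoff's bound, its rest is at most $R$ with probability $e^{-\Omega(L^3)}$. Thus, for a fixed even $\sigma$, the probability over tuples and completions that some tuple of rest at most $R$ lies inside $A$ is at most $n^{-2}$. Together with the concentration above, this shows that, except with probability $e^{-n}$,
\begin{equation}\label{eq:z}
Z^{>}_\sigma=\tfrac12+O(n^{-1/10})\quad\text{and}\quad Z^{=}_\sigma\leq2n^{-2}\qquad\text{for all even }\sigma.
\end{equation}

Now let $\sigma_0,\sigma_1,\ldots,\sigma_*$ be the assignments obtained as the elements of $V$ are exposed one at a time. We start with the empty assignment and stop after round $j$ or after $\lfloor m_j/8\rfloor$ exposures, whichever comes first. At each step the hidden sides are still fair coins. In particular, all these assignments are even, except with probability $e^{-\Omega(N^{1/3})}$.

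Let $B$ be the event that some tuple inside $A$ has rest at most $R$ under $\sigma_*$. An exposure lowers a rest by at most one. So such a tuple either has rest at most $R$ under $\sigma_0$, or has rest exactly $R$ under some $\sigma_i$. The first case has probability at most $n^{-2}$. For each $i$, the second has conditional probability $Z^{=}_{\sigma_i}$ given the history up to that exposure. By (\ref{eq:z}), $\Pr[B]=O(1/n)$.

If $X_j\leq m_j/8$, then $\sigma_*$ contains all sides of $V$ known at stage $j$, and
$$0\leq q_G-Z^{>}_{\sigma_*}\leq\Pr[B\mid\text{the tuples and stage }j].$$
Taking expectations and using (\ref{eq:z}) proves the lemma.\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKSS} M. Ajtai, J. Koml\'os, W.L. Steiger, E. Szemer\'edi. Optimal parallel selection has complexity $O(\log\log n)$. J. Comput. Syst. Sci. 38, 1989.
\bibitem{AKS} M. Ajtai, J. Koml\'os, E. Szemer\'edi. Sorting in $c\log n$ parallel steps. Combinatorica 3, 1983.
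\bibitem{And} D. Andersson. Solving min-max problems with applications to games. arXiv:0801.4130, 2008.
\bibitem{AP} Y. Azar, N. Pippenger. Parallel selection. Discrete Appl. Math. 27, 1990.
\bibitem{BW} A. Beimel, E. Weinreb. Monotone circuits for monotone weighted threshold functions. Inf. Process. Lett. 97, 2006.
\bibitem{BB} B. Bollob\'as, G. Brightwell. Parallel selection with high probability. SIAM J. Discrete Math. 3, 1990.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. A sharp concentration inequality with applications. Random Struct. Algorithms 16, 2000.
\bibitem{BMW} M. Braverman, J. Mao, S.M. Weinberg. Parallel algorithms for select and partition with noisy comparisons. STOC 2016.
\bibitem{CKTZZ} S. Chechik, H. Kaplan, M. Thorup, O. Zamir, U. Zwick. Bottleneck paths and trees and deterministic graphical games. STACS 2016.
\bibitem{FR} R.W. Floyd, R.L. Rivest. Expected time bounds for selection. Commun. ACM 18, 1975.
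\bibitem{GT} H.N. Gabow, R.E. Tarjan. Algorithms for two bottleneck optimization problems. J. Algorithms 9, 1988.
\bibitem{GK} M. Ger\'eb-Graus, D. Krizanc. The average complexity of parallel comparison merging. SIAM J. Comput. 21, 1992.
\bibitem{HH} R. H\"aggkvist, P. Hell. Graphs and parallel comparison algorithms. Congr. Numer. 29, 1980.
\bibitem{Meg} N. Megiddo. Parallel algorithms for finding the maximum and the median almost surely in constant time. Technical report, Carnegie-Mellon University, 1982.
\bibitem{Rei} R. Reischuk. Probabilistic parallel algorithms for sorting and selection. SIAM J. Comput. 14, 1985.
\bibitem{Tal} M. Talagrand. How much are increasing sets positively correlated? Combinatorica 16, 1996.
\bibitem{Val} L.G. Valiant. Parallelism in comparison problems. SIAM J. Comput. 4, 1975.
\end{thebibliography}

\end{document}
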